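# The finite-sample price of over-parameterization with EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Hsu and Maleki showed that treating known mixing weights as unknown can remove spurious local maxima from the population log-likelihood of a Gaussian mixture. We ask how many observations are needed before the sample log-likelihood has the same good landscape. For a fixed mixture of two spherical Gaussians in dimension $d\to\infty$, we find sharp thresholds. With known equal weights, spurious local maxima disappear at $\log n\approx0.327\,d$. When the weight is estimated, they disappear only at $\log n=(d\log d)^2/(8\kappa^2)$, for an explicit constant $\kappa$. On a range of sample sizes between these thresholds, a widely dispersed random initialization leads EM to the maximum likelihood estimate with probability tending to one if the weights are fixed, and to zero if they are estimated.

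## 1 Introduction

A Gaussian mixture model with known covariance describes observations $y_1,\dots,y_n\in\mathbb R^d$ as independent draws from
$$\sum_{j=1}^k w_j^*\,\mathcal N(\theta_j^*,I).$$
It is usually fitted by Expectation Maximization (EM) [6], which climbs a non-concave log-likelihood and can stop at a spurious local maximum.

Suppose that the weights are known. Xu, Hsu and Maleki [14] compared two ways of fitting the means. *Model 1* holds the weights at their true values, while *Model 2* estimates them as well. For two components with opposite means and an infinite sample, they proved that the redundant weight removes every spurious local maximum. Their simulations with unconstrained means also mostly favored Model 2.

How large must the sample be before the over-parameterized likelihood has the good landscape of its population limit? For two components, Model 2 adds one parameter to the $2d$ of Model 1, so one might expect the two models to need similar sample sizes. We show that they do not. Throughout, the true mixture is fixed, the fitted means are unconstrained, and $d\to\infty$.

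1. For two components with arbitrary weights and separation, the spurious local maxima of Model 2 disappear at $n=\exp\{(1+o(1))(d\log d)^2/(8\kappa^2)\}$. This is our main result.
2. For equal weights, those of Model 1 disappear at $n=\exp\{(c_1+o(1))d\}$, where $c_1\approx0.327$. Beyond this point, EM for Model 1 converges to the maximum likelihood estimate (MLE) from almost every initialization.
3. EM for Model 2 fails from a widely dispersed random initialization whenever $\log n=o(d^{5/3})$. Fitting more components does not remove the spurious maxima when $\log n\le d^2$.

**Related work.** The population landscape for two components with known equal weights has no spurious local maxima [13]. This fails for three components [8]. Balanov and Bendory [3] recently proved that free weights restore the property for any number of components on the line. They also gave the closest finite-sample result. In a univariate three-component example, noise can turn a saddle with two coincident means into a local maximum, with limiting probability at most $1/2$, unless $n$ is exponential in the squared separation. The maxima studied here need only two components, occur at every fixed separation with probability tending to one, and are far from every population stationary point.

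Mei, Bai and Montanari [12] showed that, for known equal weights, $n\gtrsim d\log d$ samples give a good landscape inside a ball of constant radius. Our results concern the whole parameter space. Components that collapse onto a few observations are classical when covariances are estimated [5]. Specially designed samples can have many critical points [2], and $k$-means has many fixed points in high dimension [9].

Light components far in the tails drive the divergence of the likelihood ratio test for homogeneity [7, 11]. Our truncation of sums of likelihood ratios at distance $\sqrt{2\log n}$ is familiar from that literature and from the random energy model [4]. To our knowledge, neither threshold above was known, even in order of magnitude.

## 2 Theoretical results

### 2.1 Sample-based EM and the log-likelihood

After a translation and a rotation, a two-component sample has the form
$$y_i=m_ie_1+z_i,\qquad z_i\sim\mathcal N(0,I_d).\tag{1}$$
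Here $m_i$ is independent of $z_i$, takes distinct values $\mu_1,\mu_2$ with probabilities $w_1^*,w_2^*>0$, and has mean zero. Put $\bar\mu=\max_j|\mu_j|$. The mixture is *balanced* if $m_i=\pm\mu$ with equal probabilities.

The law of $m$ is fixed, $d\to\infty$, and $n=n(d)\ge d^4$. "W.h.p." means with probability tending to one. Constants $c,C$ do not depend on $d$ or $n$. We write $Pf$ for the expectation of $f(y)$ and $P_nf$ for its sample average. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. Coordinates are written $y^{(1)},y^{(2)},\dots$, and $y^\perp$ denotes the last $d-1$ of them. Set
$$R=\sqrt{2\log n},\qquad H=2(\sqrt d+R),\qquad \Lambda_x(y)=e^{\langle x,y\rangle-\|x\|^2/2}.$$
Gaussian concentration gives $\Pr(\|y\|>H)\le n^{-4}$. Also, the sample mean satisfies $\mathbb E\|\bar y\|^2=O(d/n)$. So w.h.p.
$$\max_i\|y_i\|\le H,\qquad \|\bar y\|\le n^{-1/3}=o(H^{-2}),\tag{2}$$
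and we always work on this event.

The log-likelihood is
$$L(w,a,b)=P_n\log\big[(1-w)\phi(y-a)+w\phi(y-b)\big],\qquad a,b\in\mathbb R^d.$$
In Model 2, $w$ ranges over $(0,1)$. We consider Model 1 only for balanced mixtures, where $w=1/2$. The responsibility $\psi(y)$ of the second component has odds
$$\frac{\psi(y)}{1-\psi(y)}=\frac w{1-w}\,\frac{\Lambda_b(y)}{\Lambda_a(y)},\tag{3}$$
and we write $\psi_i=\psi(y_i)$. The algorithm $\mathrm{EM}_2$ iterates
$$a^+=\frac{P_n[(1-\psi)y]}{P_n(1-\psi)},\qquad b^+=\frac{P_n[\psi y]}{P_n\psi},\qquad w^+=P_n\psi,$$
and $\mathrm{EM}_1$ omits the last update. The fixed points are the stationary points of $L$. From any other point, an EM step strictly increases $L$.

Let $\gamma=\log\frac w{1-w}$. In the coordinates $(\gamma,a,b)$, the Hessian of $L$ in the direction $h=(h_0,h_1,h_2)$ is
$$\begin{aligned}Q(h)={}&P_n\Big[\psi(1-\psi)\big(h_0-\langle h_1,y-a\rangle+\langle h_2,y-b\rangle\big)^2\Big]\\&-w(1-w)h_0^2-P_n(1-\psi)\,\|h_1\|^2-P_n\psi\,\|h_2\|^2.\end{aligned}\tag{4}$$
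For Model 1, set $h_0=0$. We use three terms.

- A *second-order point* is a stationary point with $Q\le0$. Every local maximizer is one.
- $L$ is *benign* if it has exactly two second-order points, and they are global maximizers, related by exchanging labels, within $o(1)$ of the true parameters.
- A *trap* is a stationary point at which $Q$ is negative definite, $w\le1/2$, and $\sum_i\psi_i=O(1)$.

A trap is a nondegenerate local maximizer, and hence an attracting fixed point of EM. Asymptotically, it fits the data no better than a single Gaussian. Indeed, suppose $w\le1/2$, $\|a\|\le H$ and $\sum_i\psi_i=O(1)$. Then $-\log(1-\psi_i)\le2\psi_i$ for all but $O(1)$ indices, and it is $O(H^2)$ for those. The fitted density is at most $\phi(y-a)/(1-\psi)$, so w.h.p.
$$L\le P_n\log\phi(y-\bar y)+O(H^2/n)\le\sup L-\Delta+o(1).\tag{5}$$
Here $\Delta>0$ is the Kullback–Leibler divergence of the true mixture from $\mathcal N(0,I)$, which does not depend on $d$.

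### 2.2 Main theoretical results

We begin with known weights. Let $c_1\approx0.327$ be the unique solution $c>1/8$ of $6c=1+\log(8c)$.

**Theorem 1.** *Consider Model 1 for a balanced mixture, and fix $\delta\in(0,1)$.*

1. *If $\log n\le(1-\delta)c_1d$, then w.h.p. $L$ has a trap.*
2. *If $\log n\ge(1+\delta)c_1d$, then w.h.p. $L$ is benign and $\mathrm{EM}_1$ converges to a global maximizer from Lebesgue-almost every initialization.*

The threshold for Model 2 involves a $3\times3$ matrix. Let $\zeta,\zeta'$ be independent standard normals, independent of $m$, and let $M(t)=\mathbb Ee^{tm}$. For $t,s\in\mathbb R$, define
$$B(t,s)=\mathbb E\big[e^{tm}\,1\{\zeta<-s\}\,UU^\top\big],\qquad U=(1,\ m+\zeta',\ \zeta)^\top.$$
Index its entries by $0,1,2$, so that $B_{00}=M(t)\Phi(-s)$ and $B_{02}=-M(t)\phi(s)$. Put
$$J(t,s)=s+\frac{M(t)\phi(s)}{1-M(t)\Phi(-s)},\qquad \kappa=\inf\{J(t,s):B(t,s)\prec I\}.\tag{6}$$
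Appendix B.1 shows that $0<\kappa<\infty$, and that for a balanced mixture
$$\kappa=s_\mu+\frac{\phi(s_\mu)}{\Phi(s_\mu)},\qquad\text{where}\quad\Phi(s_\mu)=\frac{\mu^2}{1+\mu^2}.\tag{7}$$

**Theorem 2.** *Consider Model 2 for any mixture (1), and fix $\delta\in(0,1)$.*

1. *If $\log n\le(1-\delta)\dfrac{(d\log d)^2}{8\kappa^2}$, then w.h.p. $L$ has a trap.*
2. *If $\log n\ge(1+\delta)\dfrac{(d\log d)^2}{8\kappa^2}$, then w.h.p. $L$ is benign.*

The gap between the thresholds has a geometric explanation. In a typical direction, the sample extends to distance about $R$. Place $a$ at the origin and $b$ at an outlying observation $x$. With equal weights, $b$ claims everything beyond distance $\|x\|/2$, so it stays isolated only if $\|x\|>2R$. Such outliers vanish once $n$ is a large enough exponential in $d$.

A free weight can instead shrink to order $1/n$. The outlier then needs to exceed $R$ only by a constant. In the relevant range, the largest noise vector has norm about $R+(d\log d)/(2R)$. Theorem 2 says that traps last until this excess falls to $\kappa$.

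To see where $\kappa$ comes from, put $b$ at distance $R+s$ in a noise direction, with first coordinate $t$. Ordinary observations fill only the part of $\mathcal N(b,I)$ on the near side of distance $R$, and $B(t,s)$ records their moments. They supply a fraction $B_{00}$ of the component's mass and pull it inward. The outlier must supply the rest, and it balances the pull if it lies at distance $R+J(t,s)$. The balance is stable when $B\prec I$. Stability fails if the light component sees too much of the extra variance along $e_1$.

The next theorem shows that EM itself can be caught in this way. Following [14], let $P_1$ and $P_2$ be the success probabilities of the two algorithms. Here success means convergence to a global maximizer, and the probability is over both the sample and the initialization.

**Theorem 3.** *Draw the two initial means independently from $\mathcal N(0,\sigma^2I)$, where $\sigma/\sqrt{\log n}\to\infty$, and start from equal weights. If $\log n=o(d^{5/3})$, then w.h.p. one weight of $\mathrm{EM}_2$ is at most $2/n$ after every iteration, and $P_2\to0$. In particular, for a balanced mixture with $(1+\delta)c_1d\le\log n=o(d^{5/3})$,*
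$$P_1\to1\qquad\text{and}\qquad P_2\to0.$$

**Remark 1.** These results do not contradict the theorems of [14], which impose $a=-b$. Under that constraint, a stationary point has $b=P_n[(2\psi-1)y]$. Hence $\|b\|^2\le\|P_nyy^\top\|$, and no mean can reach an outlier.

Finally, further over-parameterization does not remove the spurious maxima.

**Theorem 4.** *In (1), let the centered variable $m$ take $k^*\ge2$ values. Fit any fixed number $k\ge k^*$ of components with free weights. If $\log n\le d^2$, then w.h.p. the log-likelihood has a nondegenerate local maximizer satisfying (5).*

Theorems 1–4 are proved in Appendices A–D, respectively.

### 2.3 Roadmap of the proof for Theorem 2

Both parts start from the size of the largest noise vector. For $r\ge\sqrt d$, let
$$V(r)=\tfrac12\big(r^2-d-d\log(r^2/d)\big).$$

**Lemma 1** (proved in Appendix E.1). *For large $d$ and all $r\ge\sqrt d$,*
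$$\Pr(\|z\|\ge r)\le e^{-V(r)},\qquad \Pr\big(r\le\|y^\perp\|\le r+1/r\big)\ge r^{-4}e^{-V(r)}.$$

Above the threshold, we compare the sample with the population. The comparison must remain accurate for components that hold only polylogarithmically many observations. Let $\varsigma$ be the logistic function and $N_0=n/R^{19}$.

**Lemma 2** (proved in Appendix E.2). *If $\log n\ge d/4$, then w.h.p. the following hold.*

*(a) Let $f=g(l_0)\,l_1l_2$, where $g$ is one of $1,\varsigma,\varsigma',x\mapsto x_+$, and $l_k(y)=\alpha_k+\langle v_k,y\rangle$ with $|\alpha_k|,\|v_k\|\le R^3$. For all such $f$,*
$$|P_nf-Pf|\le\frac{P|f|+1/N_0}{R}.$$

*(b) Every $[0,1]$-valued function $\psi$ with $p=P_n\psi\ge1/N_0$ satisfies*
$$\|P_n[\psi y]\|/p\le\sqrt{2\log(1/p)}+\bar\mu+2.$$

Bounded parameters are then controlled by the population landscape.

**Lemma 3** (proved in Appendix E.3). *Let $\log n\ge d/4$, in either model. If w.h.p. all second-order points satisfy $|\gamma|,\|a\|,\|b\|\le C$, then w.h.p. $L$ is benign.*

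The main step is to exclude vanishing weights, at every scale and location.

**Lemma 4** (proved in Appendix B.2). *Let $\log n\ge d/4$ and $0<\kappa'<\kappa$. Suppose that w.h.p. $\max_i\|z_i\|\le R+\kappa'$. Then there is $w_0>0$ such that w.h.p. every second-order point of Model 2 has $w_0\le w\le1-w_0$.*

Below the threshold, we use two constructions. The first needs a very remote outlier. Let $\omega=1$ for Model 1 and $\omega=1/n$ for Model 2. Call an observation $x=y_j$ *isolated* if
$$\omega\Lambda_x(x)\ge H^4\qquad\text{and}\qquad\omega\sum_{i\ne j}\Lambda_x(y_i)\le H^{-4}.$$

**Lemma 5** (proved in Appendix E.4). *(a) Let $x$ be isolated. Let $K$ be the set of parameters with $\|a\|\le H^{-2}$ and $\|b-x\|\le H^{-2}$, and also $0<nw\le2$ in Model 2. For large $d$, EM maps $K$ into itself, $\sum_i\psi_i\le2$ on $K$, and $K$ contains a trap.*

*(b) Given $y_j=x$, this observation is isolated with probability $1-o(1)$, uniformly over all $x$ satisfying*
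$$\begin{aligned}\|x\|^2/8-\bar\mu|x^{(1)}|&\ge\log n+5\log H&&\text{in Model 1},\\ (\|x\|-R)_+^2/2-\bar\mu|x^{(1)}|&\ge5\log H&&\text{in Model 2}.\end{aligned}$$

The second construction realizes the balance described after Theorem 2.

**Lemma 6** (proved in Appendix B.3). *Suppose $d/R\to0$. Fix $(t,s)$ with $B=B(t,s)\prec I$, and put $J=J(t,s)$ and $\lambda=1/(1-B_{00})$. Given $y_j=x$, Model 2 has a trap with probability $1-o(1)$, uniformly over all $x$ satisfying*
$$|x^{(1)}-t+\lambda B_{01}|\le1/R,\qquad R+J\le\|x^\perp\|\le R+J+1/R.$$

We pass from these conditional statements to the whole sample as follows.

**Lemma 7.** *Let $E\subset\mathbb R^d$ and $\pi=\Pr(y\in E)$. Suppose that, given $y_j=x$ for any $j$ and any $x\in E$, a property of observation $j$ fails with probability at most $\epsilon=o(1)$. Then the probability that some observation in $E$ lacks the property is at most $n\pi\epsilon$. If $n\pi\to\infty$, then w.h.p. some observation in $E$ has the property.*

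*Proof.* The first claim is a union bound. For the second, fix $A$ and use only the first $\lceil A/\pi\rceil$ indices. The failure probability is at most $e^{-A}+(A+1)\epsilon$, and $A$ is arbitrary. ∎

## 3 Numerical values and limitations

The table evaluates (7) for balanced mixtures at the three separations used in the experiments of [14]. The entries are values of the formulas, not simulation results.

| Separation $2\mu$ | $\kappa$ | Threshold for $\log n$, Model 1 | Threshold for $\log n$, Model 2 |
|---|---|---|---|
| 1 | $0.558$ | $0.327\,d$ | $0.401\,(d\log d)^2$ |
| 2 | $\sqrt{2/\pi}$ | $0.327\,d$ | $\frac{\pi}{16}(d\log d)^2$ |
| 4 | $1.192$ | $0.327\,d$ | $0.088\,(d\log d)^2$ |

These are leading-order asymptotics, and they describe the landscape rather than the difficulty of estimation. A trap is easy to recognize, since one component holds only $O(1)$ observations. Theorem 3 does not cover initial means drawn from the sample. We also make no claim about the convergence of $\mathrm{EM}_2$ above its threshold.

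## A Proof of Theorem 1

Let $G(c)=6c-1-\log(8c)$. It is convex and $G(1/8)<0$. So it is negative on $[1/8,c_1)$ and positive beyond $c_1$.

### A.1 Below the threshold

Take $r^2=8\log n+\eta d$ for a small fixed $\eta>0$, and let $E=\{|y^{(1)}|\le1,\ \|y^\perp\|\ge r\}$. If $r\le\sqrt d$, then $\Pr(E)\ge c$. Otherwise $r^2/(8d)\in[1/8,(1-\delta/2)c_1]$, and for small $\eta$,
$$\log n-V(r)=-\frac d2\,G\Big(\frac{r^2}{8d}\Big)-\frac{\eta d}8\ge cd.$$
In either case $n\Pr(E)\to\infty$, using Lemma 1. Since $\log H=O(\log d)$, every $x\in E$ satisfies the condition of Lemma 5(b). Lemmas 7 and 5(a) give a trap.

### A.2 Above the threshold

Write $\nu=(\log n)/d\ge(1+\delta)c_1>1/4$. For $\xi\in[3,4]$,
$$\frac{V(\sqrt\xi R)-\log n}{\log n}=\xi-1-\frac{1+\log(2\xi\nu)}{2\nu}.$$
The right side increases with $\nu$ and equals $G(\nu)/(2\nu)>0$ at $\xi=4$. It is therefore bounded below by a positive constant for some fixed $\xi<4$. By Lemma 1, there is $\eta>0$ such that w.h.p. $\max_i\|y_i\|\le(2-\eta)R$.

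Consider any stationary point, labeled so that $p=P_n\psi\le1/2$. Lemma 2(b), applied to $1-\psi$, gives $\|a\|\le C$. Write $b-a=\rho u$ with $\|u\|=1$. As $b$ is an average of observations, $\rho\le(2-\eta)R+C$.

We have $\psi\ge1/2$ on the half-space $\langle u,y-a\rangle\ge\rho/2$. Hence
$$P\psi\ge c\,e^{-(\rho/2+C)^2/2}\ge n^{-1+\eta/2}$$
for large $d$. Lemma 2(a) gives $p\ge P\psi/2\ge1/N_0$. Lemma 2(b) now gives
$$\rho\le\sqrt{2\log(1/p)}+C\le\rho/2+C'.$$
Thus all stationary points are bounded, and $L$ is benign by Lemma 3.

### A.3 Convergence of $\mathrm{EM}_1$

Fix a sample that affinely spans $\mathbb R^d$ and has benign $L$. We adapt the saddle-avoidance argument of [8, 10] to the non-invertible EM map $T$. With $\theta=(a,b)$ and $D=\mathrm{diag}\big(P_n(1-\psi)I,\ P_n\psi\,I\big)$, the update and the usual EM inequality read
$$T\theta=\theta+D^{-1}\nabla L(\theta),\qquad L(T\theta)-L(\theta)\ge\tfrac12(T\theta-\theta)^\top D(T\theta-\theta).$$
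After one step, the iterates lie in a compact set, on which $D$ is uniformly positive definite.

By [1, Theorem 3.2], a bounded sequence converges if an analytic objective increases at each step by at least a fixed positive multiple of the gradient norm times the step length, and stays constant only when the step is zero. So the iterates converge to a fixed point.

Factor $T=T_2\circ T_1$, where $T_1(a,b)=\big((\|a\|^2-\|b\|^2)/2,\ b-a\big)$ lists the coefficients of the log-odds. The map $S=T_1\circ T_2$ is analytic on $\mathbb R^{d+1}$. At corresponding fixed points, the Jacobians of $S$ and $T$ have the same nonzero eigenvalues, with multiplicity. The Jacobian of $T$ there is $D^{-1}\Gamma$, where $\Gamma\succeq0$ is the matrix of the first term in (4).

At a global maximizer, $a\ne b$. The kernel of $\Gamma$ is then $\{h_1=h_2\perp b-a\}$, so $\Gamma$ has rank $d+1$. The Jacobian determinant of $S$ is therefore not identically zero, and by analyticity it is nonzero almost everywhere. It follows that preimages of null sets under $S$ are null. The same holds for $T_1$, which is a submersion off $\{a=b\}$.

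At a fixed point that is not a global maximizer, $Q$ has a positive direction, so the Jacobian of $S$ has an eigenvalue above $1$. Split $\mathbb R^{d+1}$ into the unstable and remaining generalized eigenspaces, with adapted norms. Consider two distinct points of a small ball around the fixed point, whose difference has unstable part at least as large as its other part. Their images have the same property, and the unstable part grows by a fixed factor greater than one. So their orbits cannot both remain in the ball.

The points whose orbits remain in the ball thus form a Lipschitz graph of positive codimension, which is null. Countably many such balls cover all these fixed points. Taking iterated preimages completes the proof. ∎

## B Proof of Theorem 2

### B.1 The constant $\kappa$

Since $B(0,s)\to0$ as $s\to\infty$, the constant $\kappa$ is finite. Let $\underline\mu=\min_j|\mu_j|>0$. Jensen's inequality gives $M\ge1$, so
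$$B_{11}=\Phi(-s)\,\mathbb E[e^{tm}(1+m^2)]\ge(1+\underline\mu^2)\Phi(-s).$$
Thus $B\prec I$ forces $s>s_{\underline\mu}$, with $s_{\underline\mu}$ defined as in (7). Moreover, $M\ge1$ gives
$$J(t,s)\ge J(0,s)=\mathbb E[\zeta+s\mid\zeta>-s].$$
The last expression is positive, and its derivative is $\mathrm{Var}(\zeta\mid\zeta>-s)>0$. Therefore $\kappa\ge J(0,s_{\underline\mu})>0$.

In the balanced case, $B(0,s)$ splits into the scalar $(1+\mu^2)\Phi(-s)$ and the truncated Gram matrix of $(1,\zeta)$. The latter is always $\prec I$. So $B(0,s)\prec I$ for all $s>s_\mu$, which proves (7).

Finally, $B(t,s+\eta)\prec B(t,s)$ for every $\eta>0$. By continuity of $J$,
$$B(t,s)\preceq I\ \text{ and }\ B_{00}<1\quad\Longrightarrow\quad J(t,s)\ge\kappa.\tag{8}$$

### B.2 Proof of Lemma 4

Consider only samples satisfying (2), the conclusions of Lemma 2, and $\max_i\|z_i\|\le R+\kappa'$. If the lemma fails, there is a sequence of such samples, with $d\to\infty$, having second-order points with $w\to0$ after relabeling. We derive a contradiction, passing to subsequences freely. Write
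$$\beta=b-a=\rho u,\quad\|u\|=1,\qquad t=\beta^{(1)},\qquad \Lambda=\Lambda_\beta,\qquad N=\min\{1/(2w),N_0\}\to\infty.$$

**Step 1: the heavy mean is negligible.** If $w\ge1/N_0$, Lemma 2(b) gives $\|b\|\le\sqrt{2\log N}+C$. Otherwise $N\ge N_0/2$, so $\sqrt{2\log N}=R-o(1)$. The same bound then follows from $\|b\|\le\max_i\|y_i\|\le R+C$.

Stationarity gives $(1-w)a=\bar y-wb$. Since $w\log N\to0$, we get $\|a\|(1+\|b\|)\to0$. Hence $\rho\le\sqrt{2\log N}+C$, and (3) becomes
$$\frac\psi{1-\psi}=\tilde w\Lambda,\qquad \tilde w=\frac{w\,e^{-\langle\beta,a\rangle}}{1-w}=(1+o(1))w.$$

**Step 2: a minorant that concentrates.** Define
$$\chi=\frac\Lambda{(1+\Lambda/N)^2}=N\varsigma'(\log\Lambda-\log N).$$
Eventually $\tilde w\le1/N$, so
$$\chi\le\psi(1-\psi)/\tilde w\le\psi/\tilde w.\tag{9}$$
Let $f$ be $\chi$ times a product of two affine functions of $y-b$ with bounded coefficients. Since $N\le N_0$, Lemma 2(a) gives
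$$|P_nf-Pf|\le(P|f|+1)/R.\tag{10}$$
Apply $Q\le0$ with $h_1=0$, and use $P_n\psi=w$, (9) and (10). Uniformly in $(h_0,h_2)$,
$$P\big[\chi\,(h_0+\langle h_2,y-b\rangle)^2\big]\le(1+o(1))\big(h_0^2+\|h_2\|^2\big).\tag{11}$$

Put $\zeta=\langle u,z\rangle$. A Gaussian change of measure gives
$$P[\chi\,g(y-b)]=\mathbb E\big[e^{tm}\,\Theta\,g(me_1+z-a)\big],\qquad \Theta=\big(1+e^{\rho^2/2-\log N+tm+\rho\zeta}\big)^{-2}.\tag{12}$$
Define $\tau=\rho/2+(\log N)/\rho$ and $s=\rho-\tau$, with $s=-\infty$ if $\rho=0$. For $\rho>0$, the exponent in $\Theta$ equals $\rho(s+\zeta+u^{(1)}m)$. Also $\tau\ge\sqrt{2\log N}$, so $s\le C$.

**Step 3: $s$ is bounded below.** Suppose $s\to-\infty$. Then $\Theta\to1$ in probability. When $\rho\le1$ this follows from $N\to\infty$, and when $\rho>1$ it follows from the second form of the exponent. Take $(h_0,h_2)=(0,e_1)$ in (11). Conditioning on $m$ in (12), we find that the left side is
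$$(1+o(1))\,\mathbb E[e^{tm}(1+m^2)]\ge(1+o(1))(1+\underline\mu^2).$$
This contradicts (11).

**Step 4: the second-order condition gives $B\preceq I$.** We may now assume that $s$ converges, so $\rho=s+\tau\to\infty$. We have $\mathbb E[\Theta\mid m]\ge\Phi(-s-\bar\mu)/4$. Thus (11) with $h_2=0$ shows that $M(t)$ is bounded. Since $m$ takes both signs, $t$ is bounded, and we may assume that it converges. We keep the symbols $t,s$ for the limits.

It follows that $u^{(1)}\to0$, and that $\Theta-1\{\zeta<-s\}\to0$ in probability. Let $W=(1,\langle e_1,y-b\rangle,\langle u,y-b\rangle)^\top$. By (12) and (10),
$$P[\chi WW^\top]\to B(t,s),\qquad P_n[\chi WW^\top]\to B(t,s).$$
The vectors $e_1,u$ are asymptotically orthonormal, so (11) gives $B(t,s)\preceq I$.

**Step 5: the first-order condition needs a remote outlier.** By (9), the remainder $\varrho=\psi/\tilde w-\chi$ is nonnegative. Stationarity says $P_n\psi=w$ and $P_n[\psi(y-b)]=0$. Hence
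$$P_n\varrho\to1-B_{00},\qquad P_n[\varrho\,\langle u,y-b\rangle]\to M(t)\phi(s).\tag{13}$$
Fix $\kappa''\in(\kappa',\kappa)$ and put $F(y)=(\langle u,y\rangle-\tau-\kappa'')_+$. We claim that $P_n[\varrho F]\to0$.

- If $N=N_0$, then $\tau\ge R-o(1)$. Also $\langle u,y_i\rangle\le|u^{(1)}|\bar\mu+R+\kappa'$. So eventually $F$ vanishes on the sample.
- If $N=1/(2w)$, then eventually $\varrho\le3N$ and $PF\le\mathbb E(\zeta-\tau)_+\le\phi(\tau)/\tau^2\le1/(N\tau^2)$. Lemma 2(a) gives $NP_nF\le2/\tau^2+1/R\to0$.

Since $\langle u,b\rangle=\tau+s+o(1)$, we have $\langle u,y-b\rangle\le\kappa''-s+o(1)+F(y)$. Substituting in (13) gives
$$M(t)\phi(s)\le(1-B_{00})(\kappa''-s).$$
The left side is positive and $B_{00}\le1$. So $B_{00}<1$ and $J(t,s)\le\kappa''<\kappa$, which contradicts (8). ∎

### B.3 Proof of Lemma 6

Condition on $y_j=x$. Rotate the last $d-1$ coordinates so that $x^\perp$ points along $e_2$. This does not change the law of the other observations, so the estimates below are uniform in $x$. Put $\rho=R+s$ and
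$$b^\circ=te_1+\rho e_2,\qquad W_i=(1,\ y_i-b^\circ)\in\mathbb R^{d+1},\qquad q_i=\Lambda_{b^\circ}(y_i)/n.$$
Let $\tilde B=\mathrm{diag}(B,B_{00}I_{d-2})$, so that $\tilde B\preceq(1-c)I$. With $e_0=(1,0,\dots,0)\in\mathbb R^{d+1}$, the assumption on $x$ says
$$W_j=\lambda(I-\tilde B)e_0+O(1/R).\tag{14}$$

**Step 1: moments of the other observations.** All sums in this step are over $i\ne j$. Put $R'=\sqrt{2\log(n/d)}=R-O((\log d)/R)$ and $\iota_i=1\{y_i^{(2)}\le R'\}$. Since $n\Phi(-R')\le d/R'\to0$, w.h.p. every $\iota_i$ equals one. A Gaussian change of measure gives, in operator norm,
$$\mathbb E\sum q_i\iota_iW_iW_i^\top=\tilde B+O\big((\log d)/R\big).$$

For second moments, substitute $y^{(2)}=R'-v$ with $v\ge0$. Then
$$2\rho y^{(2)}-\rho^2-\tfrac12(y^{(2)})^2\le\tfrac12R'^2-(2\rho-R')v.$$
The integral over this coordinate is therefore $O(e^{R'^2/2}/R)=O(n/(dR))$, even with a fixed polynomial factor in $y^{(2)}-\rho$. The first coordinate contributes a constant, and the remaining coordinates are standard normal. Hence
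$$\mathbb E\sum q_i^2\iota_i\|W_i\|^{2k}\le C\,d^{k-1}/R,\qquad k=1,2.$$
Chebyshev's and Markov's inequalities, with the Frobenius norm for the matrix fluctuation, now give
$$\sum q_iW_i=\tilde Be_0+O_P(R^{-1/2}),\qquad \Big\|\sum q_iW_iW_i^\top-\tilde B\Big\|=o_P(1),\qquad \sum q_i^2\|W_i\|^2=O_P(1/R).\tag{15}$$
In particular, $\max_{i\ne j}q_i=o_P(1)$.

Set $r_0=(dR)^{-1/4}$, so that $R^{-1/2}\ll r_0\ll d^{-1/2}$. Under the same change of measure, $W_i$ becomes $(1,me_1+z)$. Gaussian concentration then gives
$$\mathbb E\sum q_i\,e^{r_0\|W_i\|}\|W_i\|^2\,1\{\|W_i\|>2\sqrt d\}\le Ce^{-cd}.\tag{16}$$

**Step 2: local coordinates.** Consider $nL$ on the ball $\|v\|\le r_0$, where $v=(v_0,v_1,v_2)$ and
$$\gamma=\log(\lambda/n)+v_0,\qquad a=\bar y+v_1/\sqrt n,\qquad b=b^\circ+v_2.$$
The bounds (2) still hold w.h.p. under our conditioning. By (3), the odds of observation $i$ are
$$\lambda q_i\exp\big\{\langle(v_0,v_2),W_i\rangle-\|v_2\|^2/2\big\}\big(1+O(Hn^{-1/3})\big).\tag{17}$$
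For $i=j$ they are at least $c\,e^{\|x\|^2/2}/n\ge c\,e^{RJ}$. Thus $1-\psi_j=O(e^{-RJ})$, where $J\ge\kappa>0$.

**Step 3: the gradient at the center.** At $v=0$, the gradient of $nL$ in $(v_0,v_2)$ is $\sum_i\psi_iW_i-nw\,e_0$. For $i\ne j$, we have $\psi_i=\lambda q_i(1+O(Hn^{-1/3}))+O(q_i^2)$. By (14) and (15), this gradient equals
$$\lambda(I-\tilde B)e_0+\lambda\tilde Be_0-\lambda e_0+O_P(R^{-1/2})=O_P(R^{-1/2}).$$
The gradient in $v_1$ is $-n^{-1/2}\sum_i\psi_i(y_i-\bar y)=O_P(H/\sqrt n)$. So the whole gradient is $o_P(r_0)$.

**Step 4: the Hessian on the ball.** For $i\ne j$ with $\|W_i\|\le2\sqrt d$, formula (17) gives $\psi_i=(1+o_P(1))\lambda q_i$, uniformly in $i$ and $v$. The other indices $i\ne j$ are negligible by (16). Hence, uniformly on the ball,
$$\sum_i\psi_i=1+\lambda B_{00}+o_P(1)=\lambda+o_P(1),\qquad \sum_i\psi_i(1-\psi_i)W_iW_i^\top\preceq\lambda\tilde B+o_P(1)I.$$
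Also $nw(1-w)=\lambda+o(1)$.

In the coordinates $v$, the linear form in (4) equals $\langle(h_0,h_2),W_i\rangle+o(1)\|h\|$, uniformly in $i$. The Hessian of $nL$ is therefore at most
$$-\lambda\,(h_0,h_2)^\top(I-\tilde B)(h_0,h_2)-\|h_1\|^2+o_P(1)\|h\|^2,$$
which is at most $-c\|h\|^2$ w.h.p. With Step 3, this shows that $nL$ is smaller on the boundary of the ball than at its center. Its maximizer on the ball is interior, and is a trap. ∎

### B.4 Completing the proof

We use the identity
$$\log n-V(R+s)=-Rs-\frac{s^2}2+\frac d2\Big(1+\log\frac{(R+s)^2}d\Big).\tag{18}$$

**Part 1, when $R\le d(\log d)^{1/4}$.** Take $r=R+(\log d)^{2/3}$ and $E=\{|y^{(1)}|\le1,\ \|y^\perp\|\ge r\}$. If $r\le\sqrt d$, then $\Pr(E)\ge c$. Otherwise (18), with $s=(\log d)^{2/3}$, is at least $d/4$ for large $d$:

- If $R\le d^{3/4}$, the negative terms are $o(d)$.
- If $R>d^{3/4}$, they are $o(d\log d)$, while the positive term is at least $(d/4)\log d$.

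So $n\Pr(E)\to\infty$ by Lemma 1. Since $\log H=O(\log d)$, Lemma 5(b) applies on $E$. Lemmas 7 and 5(a) give an isolated observation and a trap.

**Part 1, when $R>d(\log d)^{1/4}$.** By assumption, $R\le\sqrt{1-\delta}\,(d\log d)/(2\kappa)$. Choose $(t,s)$ with $B(t,s)\prec I$ and $J=J(t,s)<\kappa/\sqrt{1-\delta}$. By (18),
$$\log n-V(R+J)\ge\tfrac12d\log d-RJ-O(1)\ge c\,d\log d.$$
By Lemma 1, the set $E$ described in Lemma 6 satisfies $n\Pr(E)\to\infty$. Lemmas 6 and 7 give a trap.

**Part 2.** Now $R\ge R_0:=\sqrt{1+\delta}\,(d\log d)/(2\kappa)$. Choose $\kappa'\in(\kappa/\sqrt{1+\delta},\kappa)$. The quantity
$$\frac d{2R}\Big(1+\log\frac{(R+\kappa')^2}d\Big)$$
decreases in $R\ge R_0$, and its value at $R_0$ tends to $\kappa/\sqrt{1+\delta}$. So (18) with $s=\kappa'$ tends to $-\infty$. By Lemma 1, w.h.p. $\max_i\|z_i\|\le R+\kappa'$.

Lemma 4 now bounds $\gamma$ at every second-order point. Lemma 2(b) bounds both means, and Lemma 3 shows that $L$ is benign. ∎

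## C Proof of Theorem 3

Write the initial difference as $b-a=\rho u$, and put $\tau=\langle u,(a+b)/2\rangle$. Then $\tau\sim\mathcal N(0,\sigma^2/2)$ is independent of $b-a$. Exchange labels if necessary so that $\tau>0$. The direction $u$ remains uniform and independent of the sample. Since $\sigma/R\to\infty$ and $R=o(d^{5/6})$, w.h.p.
$$\tau\ge3R,\qquad\rho\ge R\sqrt d,\qquad R|u^{(1)}|\le d^{1/3}.$$
Fix such an initialization, and put $X_i=\langle u,y_i\rangle$. The initial odds are $e^{\rho(X_i-\tau)}$. We show that the first step sends $b$ to the observation with the largest $X_i$, and that this observation is isolated.

Fix $A>1$ and define $q$ by $n\Pr(X\ge q)=A$. Gaussian tail bounds, together with
$$\min_jw_j^*\,\Phi(-q)\le\Pr(X\ge q)\le\Phi(\bar\mu-q),$$
give $\sqrt{R^2-4\log R}\le q\le R+\bar\mu$ for large $d$. Let
$$E=\big\{q\le X\le2R,\quad\|y\|^2\ge R^2+d/2,\quad|y^{(1)}|\le4d^{1/3}\big\}.$$
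The noise orthogonal to $u$ is independent of $(m,X)$. So, given the first condition in $E$, the other two hold with probability $1-o(1)$. Also $n\Pr(X>2R)\to0$. The observation with the largest $X_i$ therefore lies in $E$ with probability at least $1-e^{-A}-o(1)$.

For $x\in E$,
$$\|x\|-R\ge\frac{d/2}{2R+\sqrt d}\gg d^{1/6}.$$
By Lemma 5(b), given $y_j=x\in E$, this observation is isolated with probability $1-o(1)$. We claim that, also with conditional probability $1-o(1)$,
$$\sum_{i\ne j}e^{\rho(X_i-X_j)}\,1\{X_i\le X_j\}\le H^{-4}.\tag{19}$$

The density $f$ of $X$ satisfies $(\log f)'\ge-3R$ on $(-\infty,2R+1]$. Integrating over $[X_j,X_j+1]$ gives $nf(X_j)\le4AR$. Hence $nf(X_j-v)\le4ARe^{3Rv}$ for all $v\ge0$. Put $v_*=1/(Rd^{1/4})$. The probability that another $X_i$ lies in $[X_j-v_*,X_j]$ is $O(Ad^{-1/4})$. The remaining terms in (19) have expected sum at most
$$4AR\int_{v_*}^\infty e^{-(\rho-3R)v}\,dv\le Ae^{-d^{1/4}/2}=o(H^{-4}).$$
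This proves the claim.

Since $n\Pr(E)\le A$, Lemma 7 shows that w.h.p. every observation in $E$ is isolated and satisfies (19). As $A$ is arbitrary, w.h.p. the maximizing observation $y_j$ lies in $E$ and has both properties.

All initial odds are then at most $e^{-\rho R}\le n^{-2}$. So $nw^+\le2$, and $\|a^+\|\le H^{-2}$ by (2). Also $\psi_i/\psi_j\le2e^{\rho(X_i-X_j)}$, so (19) gives $\|b^+-y_j\|\le4H^{-3}$. The first iterate lies in the invariant set $K$ of Lemma 5.

Inequality (5) holds throughout $K$, so $P_2\to0$. The statement about $P_1$ follows from Theorem 1, because the initialization has a density. ∎

## D Proof of Theorem 4

Lemma 5(b) uses only that $|m|\le\bar\mu$. Apply the first case of Appendix B.4, using $k-1$ disjoint blocks of indices in the proof of Lemma 7. W.h.p. this gives distinct isolated observations $x_1,\dots,x_{k-1}$. Label the fitted components $0,\dots,k-1$, and consider the compact set
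$$\|b_0\|\le H^{-2},\qquad\|b_l-x_l\|\le H^{-2},\qquad\tfrac12\le nw_l\le2\qquad(1\le l<k).$$
On this set, the odds of component $l$ against component $0$ are $(1+o(1))w_l\Lambda_{x_l}(y_i)$. They are at least $H^4/4$ at $x_l$, and sum to at most $4H^{-4}$ over the other observations.

Assign $x_l$ to component $l$, and every other observation to component $0$. The responsibilities $\psi_{il}$ have total mass $O(H^{-4})$ outside this assignment. Hence, for $l\ge1$, we have $nw_l^+=1+o(1)$ and $\|b_l^+-x_l\|=O(H^{-3})$. By (2), $\|b_0^+\|=o(H^{-2})$. So EM preserves the set, and a maximizer of $L$ on it is stationary.

Use the coordinates $\log(w_l/w_0)$ and $b_l$, with directions $\eta_l$ and $h_l$, where $\eta_0=0$. The Hessian of $nL$ is
$$\sum_i\mathrm{Var}_{l\sim\psi_{i\cdot}}\big(\eta_l+\langle h_l,y_i-b_l\rangle\big)-n\,\mathrm{Var}_{l\sim w}(\eta_l)-\sum_{i,l}\psi_{il}\|h_l\|^2.$$
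The first term is $O(H^{-2})\|(\eta,h)\|^2$. The two subtracted terms total at least $(\frac12-o(1))\|(\eta,h)\|^2$. So the Hessian is negative definite. Finally, $-\sum_i\log\psi_{i0}=O(H^2)$, which gives (5). ∎

## E Proofs of auxiliary lemmas

### E.1 Proof of Lemma 1

The first inequality is the Chernoff bound for $\chi_d^2$. For the second, Stirling's formula shows that on $[r,r+1/r]$ the density of $\|y^\perp\|$ is at least
$$\frac{r^{d-2}e^{-r^2/2-2}}{(d/e)^{d/2}}=e^{-2}r^{-2}e^{-V(r)}.$$
Multiply by the length $1/r$. ∎

### E.2 Proof of Lemma 2

Here $H\le5R$. On $\{\|y\|\le H\}$, each $f$ is bounded by $CR^{12}$ and is $CR^9$-Lipschitz in its parameters. The parameter set has a $(1/n)$-net of log-cardinality at most $Cd\log(nR^3)\le CR^4$.

Apply Bernstein's inequality and a union bound to the functions $\bar f=f\,1\{\|y\|\le H\}$ from the net. W.h.p. they all satisfy
$$|P_n\bar f-P\bar f|\le C\sqrt{R^{16}P|\bar f|/n}+CR^{16}/n\le P|\bar f|/R+CR^{17}/n.$$
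Passing from the net to all parameters costs $O(R^9/n)$. Removing the truncation costs $O(R^{12}/n^2)$, by Cauchy–Schwarz. The total additive error is at most $R^{18}/n=1/(RN_0)$, which proves (a).

For (b), let $u$ be a unit vector and put $\tau=\sqrt{2\log(1/p)}+\bar\mu$. Then $P(\langle u,y\rangle-\tau)_+\le p$. By (a), the sample average of this function is at most $2p$. Hence $P_n[\psi\langle u,y\rangle]\le(\tau+2)p$. ∎

### E.3 Proof of Lemma 3

**Population second-order points.** We first show that, with $P$ in place of $P_n$, the only second-order points are the two labelings of the truth.

If $a=b$ at a stationary point, then $a=b=0$. The direction $h=(0,-we_1,(1-w)e_1)$ gives $Q(h)=w(1-w)\mathbb Em^2>0$, so this is not a second-order point.

For Model 1, [13, Corollaries 2 and 4] show that the only population stationary points are the two labelings of the truth and the point where both means equal the mean of the mixture. This settles Model 1.

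For Model 2 with $a\ne b$, project onto $u=(b-a)/\|b-a\|$. We use a special case of the zero-counting argument in [3, Proposition 3.1]. Let $f^*$ and $f$ be the projected true and fitted densities, and let $a'\ne b'$ be the projected fitted means. Stationarity says that $(f^*-f)/f$ integrates to zero against each of
$$\phi(x-a'),\quad x\phi(x-a'),\quad\phi(x-b'),\quad x\phi(x-b').$$
Suppose $f^*\ne f$. Then $(f^*-f)/\phi$ is a sum of at most four exponentials, so it changes sign at $j\le3$ points. Some nonzero combination of the first $j+1$ functions above vanishes at these points. By Rolle's theorem, these zeros are simple and there are no others. Its product with $(f^*-f)/f$ has constant sign, which is a contradiction. Hence $f=f^*$.

By identifiability, $u^{(1)}\ne0$, and $\psi$ is the posterior probability of one true component given $\langle u,y\rangle$. In particular, $\mathbb E[\psi m]=\pm(\mu_2-\mu_1)\mathrm{Var}(\psi)\ne0$. For $v\perp u$, stationarity gives
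$$w\langle v,b\rangle=v^{(1)}\mathbb E[\psi m]=-(1-w)\langle v,a\rangle.$$
Since $\langle v,a\rangle=\langle v,b\rangle$, both vanish, and $v^{(1)}=0$. So $u=\pm e_1$, and the fit is the truth.

**Transfer to the sample.** By Lemma 2(a), the sample gradient and Hessian are within $o(1)$ of their population versions, uniformly on bounded parameter sets. Rotations fixing $e_1$ preserve the population objective and can place $a,b,h_1,h_2$ in $\mathbb R^5$. Compactness in this fixed dimension shows that bounded second-order points of the sample lie within $o(1)$ of a labeling of the truth.

At the truth, the population Hessian is minus the Fisher information. It is negative definite because the scores are linearly independent. By the same reduction to $\mathbb R^5$, $L$ is strictly concave on a ball of fixed radius around each labeling. So there are at most two second-order points.

It remains to see that a global maximizer exists. Projecting the means onto the convex hull of the sample does not decrease $L$, so the supremum is attained if we allow $w\in[0,1]$. A maximizer with $w\in\{0,1\}$ can be replaced by one with $a=b$ and $w=1/2$. A global maximizer and its relabeling are second-order points, so they are the only two. ∎

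### E.4 Proof of Lemma 5

**(a)** Put $\lambda=1$ in Model 1 and $\lambda=nw$ in Model 2. On $K$, the odds of observation $i$ are $(1+o(1))\lambda\omega\Lambda_x(y_i)$, uniformly. Isolation gives
$$\sum_{i\ne j}\psi_i\le2\lambda H^{-4},\qquad\psi_j\ge\lambda/3,\qquad1-\psi_j\le\frac2{\lambda H^4}.$$
Consequently $\sum_i\psi_i\le2$, and
$$\|b^+-x\|\le12H^{-3},\qquad\|a^+\|\le\frac{n\|\bar y\|+2H}{n-2}=o(H^{-2}).$$
So EM preserves $K$. It also preserves the compact subset where $\lambda\ge1/2$, since $\psi_j=1-o(1)$ there.

A maximizer of $L$ on this subset is a fixed point, because EM strictly increases $L$ elsewhere. At this point $\sum_i\psi_i(1-\psi_i)=O(H^{-4})$. By (4),
$$nQ(h)\le O(H^{-2})\|h\|^2-\big(\tfrac12-o(1)\big)\|h\|^2.$$
So the point is a trap.

**(b)** In both models, the hypothesis implies $\omega\Lambda_x(x)=\omega e^{\|x\|^2/2}\ge H^4$.

In Model 1,
$$nP\min(1,\Lambda_x)\le nP\Lambda_x^{1/2}=nM(x^{(1)}/2)\,e^{-\|x\|^2/8}\le H^{-5}.$$
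By Markov's inequality, $\sum_{i\ne j}\min(1,\Lambda_x(y_i))\le H^{-4}$ with probability at least $1-1/H$. On this event each minimum equals $\Lambda_x(y_i)$, so $x$ is isolated.

In Model 2, put $u=x/\|x\|$. With probability at least $1-1/R$, all $i\ne j$ satisfy $\langle u,z_i\rangle\le R$. Moreover,
$$\mathbb E\big[\Lambda_x(y)\,1\{\langle u,z\rangle\le R\}\big]=M(x^{(1)})\,\Phi(R-\|x\|)\le H^{-5}.$$
Markov's inequality completes the proof. ∎
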